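# Non-cooperative Target Encirclement via Range-only Measurement: Speed Threshold and Optimal Error Order for Periodic Formations of Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately speed-limited single-integrator agents can hold a periodic formation of constant rank around an evading target from range measurements. The agents share their data and a coordinate frame. The target has bounded speed and may react to the entire past. We find the exact speed threshold for the error to vanish with the sampling period $h$ when ranges are exact. Above this threshold, we find the minimax error up to constant factors, in the small-error regime, under bounded and Gaussian noise on the squared ranges. The order is decided by the rank of the formation. With exact ranges, two antipodal agents achieve order $h$ in every dimension. Linearly independent offsets, fewer than the dimension, force a non-vanishing error on every deterministic controller, whereas random probing achieves the optimal order $h^{1/3}$. The controllers also recover from time-separated target jumps of any size.

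## I. Introduction

Holding a formation around a moving target is a basic task in escort, surveillance and interception. If the target does not cooperate and the agents carry only a few range sensors, its position must be inferred with the help of their own motion. The target keeps moving meanwhile, and it can choose its motion to spoil the inference.

Most guarantees therefore need a slow or predictable target. The error bounds in [3], [4] grow with the drift speed, and [5] uses velocities that are constant over an observation window. The laws in [6], [7] regulate the distance to a maneuvering target, but not the position on the circle. The pursuit bounds in [8], [9] assume an imprecise measurement of the whole position. Liu et al. [1] keep two agents on opposite sides of a target that can escape in bursts, an arrangement called anti-synchronization (AS). Their estimator uses the difference of the squared ranges and relies on the rotation of the pair. The sequel [2] adds noise and a third dimension. It also notes the lack of a general theory for insufficient or noisy ranges and unknown, varying target velocity.

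This paper gives such a theory for single integrators that share their measurements. Let $N$ agents in $\mathbb R^n$ be assigned periodic offsets from the target, spanning a space of constant dimension $\rho$. Let $\varepsilon$ and $\sigma$ be the levels of bounded and Gaussian noise on the squared ranges. The optimal error order $\Psi$ is given in Table I.

**Table I. The three classes of formations.**

| Class | Rank | Example | $\Psi$ |
|---|---|---|---|
| Spanning | $\rho=n$ | trilateration | $h+\varepsilon+(\sigma^2h)^{1/3}$ |
| Dependent | $\rho<\min\{n,N\}$ | AS pair | $h+\varepsilon^{1/2}+(\sigma^2h)^{1/5}$ |
| Free | $\rho=N<n$ | one circling agent | $\big((h+\varepsilon+\sigma)^2/h\big)^{1/3}$ |

Write $V$, $v$ and $v_\zeta$ for the maximum speeds of the agents, the target and the offsets. The contributions are as follows.

1. If $V>v+v_\zeta$ and $\Psi$ is small, the minimax steady error has order $\Psi$. The speed margin may be arbitrarily small, although the constants depend on it. If $V<v+v_\zeta$, the error cannot vanish.
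2. Deterministic controllers attain this order for spanning and dependent formations. For free formations their error stays above a constant times $v/V$ as $h\to0$, even with exact ranges. Thus the slow-drift restriction in [3] is unavoidable for deterministic control of the relative position, and randomization removes it.
3. The controllers need no initial estimate and recover from time-separated jumps. For spanning and dependent formations they also tolerate a small Brownian target motion, a model proposed for future study in [1].

Several ingredients are borrowed. The quadratic identity used for the AS pair is the self-stress mechanism of rigidity theory [10]. Changing direction when descent is too slow goes back to sliding-mode optimization [11]. The random estimator adapts simultaneous perturbation [12], [13] and residual feedback [14]. The lower bounds combine hard-to-distinguish target paths, as in [8], [9], with Le Cam's method [15]. To our knowledge, the classification and its matching bounds are new.

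## II. Problem formulation

Let $n\ge2$, $N\ge1$ and $h,v,V>0$. The agents and the target obey

$$x_i(k+1)=x_i(k)+u_i(k),\qquad \|u_i(k)\|\le Vh,\tag{1}$$

$$s(k+1)=s(k)+\nu(k)+\theta(k),\qquad \|\nu(k)\|\le vh.\tag{2}$$

As in [1], $\theta(k)$ models escape bursts. Its nonzero values, called *jumps*, have arbitrary size and occur at least $\ell>0$ time units apart. As in [2], noise enters the squared range:

$$y_i(k)=\|x_i(k)-s(k)\|^2+w_i(k)+\sigma g_i(k),\qquad |w_i(k)|\le\varepsilon.\tag{3}$$

The $g_i(k)$ are independent standard Gaussian variables, independent of the past. Either noise level may be zero.

The agents know the parameters and their own positions in a common frame. A *deterministic* controller computes the $u_i(k)$ from all measurements up to time $k$. A *randomized* controller may also draw a fresh random number at each step and use all its draws so far. An *opponent* chooses $\nu(k)$, $\theta(k)$ and $w(k+1)$, possibly at random. It knows the controller and the entire past, but not the draw of step $k$.

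**Definition 1.** A *formation* consists of $C^1$ functions $\zeta_1,\dots,\zeta_N:\mathbb R\to\mathbb R^n$ with a common period, whose span has constant dimension $\rho$. Its class and its value of $\Psi$ are defined by Table I. Put $v_\zeta=\max_{i,t}\|\dot\zeta_i(t)\|$. The encirclement error is

$$E(k)=\max_i\|x_i(k)-s(k)-\zeta_i(kh)\|.$$

The AS pair is the dependent formation with $N=2$ and $\zeta_2=-\zeta_1\ne0$. The agents start at $x_i(0)=\zeta_i(0)$, while $s(0)$ is arbitrary and unknown.

**Problem 1.** Determine the minimax steady error

$$\mathcal E=\inf_{\text{controller}}\ \sup_{s(0),\ \text{opponent without jumps}}\ \limsup_{k\to\infty}\mathbb E[E(k)].$$

It is denoted by $\mathcal E_{\rm det}$ or $\mathcal E_{\rm ran}$ according to the controller class. Design controllers that attain its order and restore the formation after jumps.

## III. Estimator and controller design

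In this section assume $\mu:=V-v_\zeta>v$. Fix a recovery speed $\beta\in(0,\mu-v)$ and put

$$\gamma=\frac{\mu-v-\beta}{4},\qquad \eta=\frac{\gamma}{4\mu},\qquad p=\frac{\gamma}{8\mu}.$$

The agents maintain a virtual center $\bar x(k)$, with $\bar x(0)=0$. Their nominal positions are $\bar x(k)+\zeta_i(kh)$. They can follow these positions whenever the center has speed at most $\mu$. Let $e=s-\bar x$, and let $a_i=x_i-\bar x$ be the actual offsets. The agents can compute

$$z_i:=y_i-\|a_i\|^2=\|e\|^2-2a_i^Te+w_i+\sigma g_i.\tag{4}$$

Time is divided into *slots* of $m=\lceil A\Psi/h\rceil$ steps and duration $L=mh$, where $A\ge2\sqrt N$ is a large constant chosen last. If $\Psi\le1$, then $h\le\Psi$ and $A\Psi\le L\le2A\Psi$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the formation and on $v,V,\beta,\ell$. They do not involve $A$ until $A$ is fixed.

A *reading* is the average of $\lambda(k)^Tz(k)$ over the $m$ new samples of a slot. The weights satisfy $\|\lambda(k)\|\le1$ and are fixed before the slot. Put $q=1$ for spanning formations and $q=2$ for dependent ones. A reading is *clean* if its noise has magnitude at most $L^q$.

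Table I gives $\varepsilon\le L^q/A$ and $\sigma^2/m\le L^{2q}/A^3$. By Chebyshev's inequality,

$$\mathbb P\{\text{a reading is not clean}\mid\text{past}\}\le4/A^3.\tag{5}$$

If $\sigma=0$, every reading is clean.

### A. Estimator design

Each estimator starts by halting the agents at their nominal offsets $a_i$. It estimates the value $e_0$ of $e$ at that instant. Let $f_1,\dots,f_n$ be the standard basis. The parameters $G_0\in\mathbb N$ and $\kappa\in(0,1]$ are fixed in Theorem 1.

**(a) Spanning formations.** Select $n$ offsets with the largest absolute determinant. They lie in a hyperplane $b^Ta=d_0$, with $\|b\|=1$ and $d_0>0$. Take a reading $Y_i$ of each selected $z_i$ in one slot, solve $-2a_i^TF=Y_i$, and put

$$F^\perp=F-(b^TF)b,\qquad X=\big[(d_0^2-\|F^\perp\|^2-2d_0b^TF)_+\big]^{1/2}.$$

The number $X$ estimates the distance from the target to the agents' hyperplane. To find the side, translate all agents by $VG_0Lb$ in $G_0$ slots. Repeat the readings about the translated center to obtain $X'$. Set

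$$\hat e=F^\perp+(d_0\pm X)b,\tag{6}$$

with the plus sign exactly when $X'<X$. The stored center $\bar x$ is unchanged.

**(b) Dependent formations.** Choose a unit vector $\lambda$ with $\sum_i\lambda_ia_i=0$, and put $\Lambda=\sum_i\lambda_i$. If $|\Lambda|>\kappa$, the search mode of Section III-B is used instead of an estimator.

Otherwise choose $i_*$ with $|\lambda_{i_*}|\ge N^{-1/2}$ and take a reading $Y_0$ with weights $\lambda$. For $j=1,\dots,n$, move agent $i_*$ to the offset $a_{i_*}+\frac12VLf_j$ in one slot, and take a reading $Y_j$ with the same weights in the next. Set

$$\hat e=\frac1{\lambda_{i_*}VL}\sum_{j=1}^n(Y_0-Y_j)f_j.\tag{7}$$

**(c) Free formations.** Agent 1 rests at $x^0=\bar x+a_1$ for one slot. In the next slot it takes the positions $x_1(k)=x^0+\frac12Vh\pi_k$. Here $\pi_k$ is drawn at step $k-1$, uniformly from $\{\pm f_1,\dots,\pm f_n\}$. This respects (1). Summing over the second slot, set

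$$\hat e=a_1-\frac n{VL}\sum_k\pi_k\big(y_1(k)-y_1(k-1)\big).\tag{8}$$

### B. Controller design

The controller works in *rounds* of $J$ slots and duration $D=JL$. Each round starts and ends with the agents at their nominal positions. No information about the target is carried between rounds.

**Estimation mode.** Run the appropriate estimator, and then return to the nominal positions. Each agent has a gap of $O(L)$ and closes it by at least $\mu h$ per step. Estimation and return therefore fit into a constant number $J_0$ of slots. For the remaining $J-J_0$ slots, move the center at speed $\mu$ in the direction of $\hat e$, or rest if $\hat e=0$.

**Search mode.** This mode is used when $|\Lambda|>\kappa$, and hence always for the AS pair. Since the rank is constant, the orthogonal projector $P(t)$ onto $\{\lambda:\sum_i\lambda_i\zeta_i(t)=0\}$ is uniformly continuous. For small $D$, the entries of $P(kh)\lambda$ therefore have a sum of magnitude at least $\kappa/2$ throughout the round.

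Rescale this vector to have sum $\kappa/2$, and call it $\lambda(k)$. Then $\|\lambda(k)\|\le1$. At the nominal positions, (4) gives

$$\lambda(k)^Tz(k)=\frac\kappa2\|e(k)\|^2+\text{noise}.\tag{9}$$

The team thus acts as one range sensor located at the center. For the AS pair, (9) uses the sum of the squared ranges, where [1] uses their difference.

A reading $Y$ taken with the center at rest gives $\hat d=[(2Y/\kappa)_+]^{1/2}$. If it is clean and there is no jump, then at every instant of the slot, endpoints included,

$$\big|\hat d-\|e\|\big|\le C_2L,\qquad C_2=v+\sqrt{2/\kappa}.\tag{10}$$

Fix unit headings $\psi_1,\dots,\psi_M$ such that every unit vector is within $\eta$ of one of them. Fix an integer $G\ge4(C_2+\mu)/\gamma$. The round starts with heading $\psi_1$ and consists of *trials* of $G+2$ slots:

1. Measure $\hat d$.
2. Move the center at speed $\mu$ along the current heading for $G$ slots.
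3. Measure $\hat d$ again.

A trial *succeeds* if $\hat d$ has fallen by at least $(\mu-v-\gamma)GL$. After a success the heading is kept. After a failure the next heading in cyclic order is taken.

Finally, choose $J$ to be a multiple of $G+2$ with

$$\gamma J\ge\max\{\mu J_0,\ 4\mu M(G+2)\}.\tag{11}$$

### C. Convergence analysis

We bound the estimation error first, then the progress in one round, and then the closed-loop error.

**Theorem 1.** *There are $G_0$, $\kappa$ and $C_1$, independent of $A$, such that the following holds for all sufficiently small $L$. For each estimator, conditionally on the past, the probability that no jump occurs while it runs and*

$$\|\hat e-e_0\|>\eta\|e_0\|+C_1L\tag{12}$$

*is at most $C/A^3$. For estimators (a) and (b) with $\sigma=0$, this event cannot occur.*

*Proof.* We may suppress the opponent's jumps, since this changes nothing on the event that there are none. In (a) and (b) we may assume, by (5), that all readings are clean. Put $R=1+\|e_0\|$.

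(a) By periodicity and full rank, the selected matrix of offsets has a uniformly bounded inverse. Hence $d_0$ lies between two positive constants. The noise-free part of (4) equals $-2a_i^TF(e)$, where $F(e)=e-\|e\|^2b/(2d_0)$. Writing $e=e^\perp+(d_0+\chi)b$ with $e^\perp\perp b$, we have

$$F(e)^\perp=e^\perp,\qquad \chi^2=d_0^2-\|e^\perp\|^2-2d_0b^TF(e).$$

Let $\chi_0$ and $\chi'$ be the signed heights of the target above the agents' hyperplane at the start of the two reading slots. The target moves at most $vL$ within a slot, so

$$\|F^\perp-e_0^\perp\|\le CL,\qquad |X^2-\chi_0^2|\le C_3LR,\qquad |X'^2-\chi'^2|\le C_3LR.$$

Here $C_3$ does not depend on $G_0$, provided $(V+v)(G_0+1)L\le1$. Moreover,

$$\big((V-v)G_0-v\big)L\le\chi_0-\chi'\le(V+v)(G_0+1)L.$$

Choose $\eta'>0$ such that $\eta'\le\frac13\min\{1,d_0\}$ and $3\eta'(1+2/d_0)\le\eta$ for all possible $d_0$. Then choose $G_0$ with $(V-v)G_0-v>3C_3/\eta'$.

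Suppose first that $|\chi_0|\ge\eta'R$. For small $L$, the height $\chi'$ has the same sign and $|\chi'|\ge\eta'R/2$. Hence $X$ and $X'$ differ from $|\chi_0|$ and $|\chi'|$ by at most $C_3L/\eta'$ and $2C_3L/\eta'$. It follows that $X'<X$ exactly when $\chi_0>0$. The sign in (6) is correct, and the error is $O(L)$.

Suppose next that $|\chi_0|<\eta'R$. Then $\|e_0\|\ge d_0-\eta'(1+\|e_0\|)$, so $\|e_0\|\ge d_0/2$ and $R\le(1+2/d_0)\|e_0\|$. For small $L$ we also have $X\le|\chi_0|+\sqrt{C_3LR}\le2\eta'R$. With either sign, the error is at most $3\eta'R+CL\le\eta\|e_0\|+CL$.

(b) During the $2n+1$ slots, $e=e_0+O(L)$ and $\|e\|^2=\|e_0\|^2+O(L\|e_0\|+L^2)$. By (4),

$$\big|Y_0-Y_j-\lambda_{i_*}VLf_j^Te_0\big|\le C\kappa L\|e_0\|+CL^2,$$

with $C$ independent of $\kappa\le1$. Thus $\|\hat e-e_0\|\le C\kappa\|e_0\|+CL$. Choose $\kappa$ with $C\kappa\le\eta$.

(c) In the probing slot,

$$y_1(k)=\|x^0-s(k)\|^2+Vh\,\pi_k^T(x^0-s(k))+\tfrac14V^2h^2+w_1(k)+\sigma g_1(k).$$

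The draw $\pi_k$ is independent of the earlier history together with $s(k)$, $w_1(k)$ and $g_1(k)$. Given these, the $k$th summand in (8) has mean $(Vh/n)(x^0-s(k))$. Hence $\hat e$ equals the slot average of $e$ plus a sum $Z$ of martingale differences. The slot average is within $2vL$ of $e_0$.

The true squared range changes by at most $ChR$ per step. Each summand therefore has second moment at most $CR^2(h+\varepsilon+\sigma)^2$. By orthogonality of martingale differences,

$$\mathbb E\|Z\|^2\le\frac{CR^2m(h+\varepsilon+\sigma)^2}{L^2}=\frac{CR^2\Psi^3}{L}\le\frac{CR^2L^2}{A^3}.$$

So $\|Z\|\le L(1+\|e_0\|)$ except with probability $C/A^3$. Taking $L\le\eta$ completes the proof. ∎

**Lemma 1.** *There are constants $K$ and $A$ such that the following holds for all sufficiently small $L$. Let $e_0$ and $e_1$ be the values of $e$ at the start and end of a round. Conditionally on the past, the probability that the round has no jump and violates*

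$$\|e_1\|\le\max\{KL,\ \|e_0\|-(\beta+2\gamma)D\}\tag{13}$$

*is at most $p$. If $\sigma=0$ and the formation is not free, this event cannot occur.*

*Proof.* Suppress jumps as before. The number of readings in a round does not depend on $A$. For large $A$, with probability at least $1-p$, all readings are clean and (12) does not occur. We work on this event.

During the round, $e$ changes by at most $2\mu D$. If $\|e_0\|<(C_1L+4\mu D)/\eta$, then (13) holds with a suitable $K$. Assume the opposite inequality from now on.

If $\|\psi-e/\|e\|\|\le\alpha$ and $0\le l\le\|e\|$, the triangle inequality gives

$$\|e-l\psi\|\le\|e\|-(1-\alpha)l.\tag{14}$$

In estimation mode, $\|\hat e-e_0\|\le2\eta\|e_0\|$. The heading is therefore within $4\eta$ of $e_0/\|e_0\|$. By (14) and (11), the round decreases $\|e\|$ by at least

$$\mu(1-4\eta)(J-J_0)L-vD\ge(\mu-v-2\gamma)D=(\beta+2\gamma)D.$$

In search mode, $\|e\|\ge2\mu D$ throughout the round, and the direction of $e$ stays within $\eta$ of its initial value. Some fixed heading $\psi_*$ thus stays within $2\eta$ of that direction. By (14), every run along $\psi_*$ decreases $\|e\|$ by at least $(\mu-v-\gamma/2)GL$. By (10) and the choice of $G$, its trial succeeds. So $\psi_*$ is never abandoned, and fewer than $M$ trials fail.

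Any successful trial, including its two reading slots, decreases $\|e\|$ by at least

$$(\mu-v-\gamma)GL-2C_2L-2vL\ge(\mu-v-\tfrac32\gamma)(G+2)L.$$

A failed trial increases $\|e\|$ by at most $(\mu+v)(G+2)L$. The total decrease is therefore at least

$$(\mu-v-\tfrac32\gamma)D-2\mu M(G+2)L\ge(\beta+2\gamma)D,$$

by (11). ∎

To describe recovery from jumps, define

$$Q(0)=E(0),\qquad Q(k+1)=\max\{0,\ Q(k)+\|\theta(k)\|-\beta h\}.$$

This is the distance still to be made up if the initial error and the jumps are removed at speed $\beta$.

**Theorem 2.** *Let $0<\beta<V-v-v_\zeta$. There are $C,\Psi_0>0$, depending only on the formation and on $v,V,\beta,\ell$, with the following property. If $\Psi\le\Psi_0$, then for every $s(0)$, every opponent, every $k$ and every $t\ge0$, the controller above satisfies*

$$\mathbb P\{E(k)>Q(k)+C(1+t)\Psi\}\le\exp(-t).\tag{15}$$

*If the formation is not free, the controller is deterministic. If in addition $\sigma=0$, then $E(k)\le Q(k)+C\Psi$ always.*

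*Proof.* Let $E_r$ be the value of $\|e\|$ at the start of round $r$, and let $\Theta_r$ be the total jump size in that round. Let $I'_r$ indicate that the round has a jump. Let $I_r$ indicate that it has no jump and violates (13).

Every round satisfies $E_{r+1}\le E_r+\Theta_r+(\mu+v)D$. Since $\mu+v+\beta+2\gamma\le2\mu$,

$$E_{r+1}\le\max\{KL,\ E_r+\Theta_r-(\beta+2\gamma)D+2\mu D(I_r+I'_r)\}.\tag{16}$$

Let step $k$ lie in round $r_*$. Iterating (16) gives

$$E_{r_*}\le KL+\max_{0\le j\le r_*}\Big\{E_0\mathbf 1_{j=0}+\sum_{r=j}^{r_*-1}\big[\Theta_r-(\beta+2\gamma)D+2\mu D(I_r+I'_r)\big]\Big\}.$$

The error $E(k)$ exceeds $E_{r_*}$ by at most $CL$ plus the jumps so far in round $r_*$. For every $j\le r_*$, the definition of $Q$ gives

$$Q(k)\ge E_0\mathbf 1_{j=0}+\sum_{jD\le k'h<kh}\|\theta(k')\|-\beta(kh-jD).$$

The spacing of the jumps gives $\sum_{r=j}^{r_*-1}I'_r\le1+(r_*-j)D/\ell$. Choose $\Psi_0$ small enough that Lemma 1 applies and $2\mu D/\ell\le\gamma$. Since $\gamma/(2\mu)=4p$, these estimates yield

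$$E(k)\le Q(k)+CL+2\mu DW,\qquad W=\max_{0\le j\le r_*}\sum_{r=j}^{r_*-1}(I_r-4p).$$

By Lemma 1,

$$\mathbb E[\exp(I_r)\mid\text{past}]\le1+(\mathrm e-1)p\le\exp(2p).\tag{17}$$

Markov's inequality and a union bound over $j$ now give

$$\mathbb P\{W>t\}\le\sum_{l\ge1}\exp(-t-2pl)\le\frac{\exp(-t)}{2p}.$$

As $L\le2A\Psi$, this proves (15) after enlarging $C$. If $\sigma=0$ and the formation is not free, all $I_r$ vanish and $W=0$. ∎

If all jumps have size at most $\bar\theta<\beta\ell$, then after an initial transient $Q$ returns to zero within time $\bar\theta/\beta+h$ of each jump. Also, the agents always remain within $O(\Psi)$ of their nominal positions. If the offsets never coincide and $\Psi$ is small, the agents therefore never collide with one another.

**Corollary 1 (Brownian target).** *Add to (2) the increments of an independent Brownian motion with covariance $\sigma_b^2I$ per unit time. For spanning and dependent formations, the bound (15) of Theorem 2 holds with $\Psi+\sigma_b^2$ in place of $\Psi$ in the hypothesis, the design and the conclusion.*

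*Proof.* Design the controller for a speed $v'>v$ with $\beta<\mu-v'$. For these formations, Theorem 1 and Lemma 1 use the speed bound only to bound displacements within a slot.

Let $O_r$ be the diameter of the Brownian path in round $r$. Then $O_r/L$ is distributed as $\sigma_b/\sqrt L\le A^{-1/2}$ times a fixed variable with Gaussian tails. For large $A$, we have $O_r\le(v'-v)L$ with probability as close to one as desired. So Lemma 1 remains valid.

Inequality (16) holds with $I_r+O_r/(2\mu D)$ in place of $I_r$. The conditional exponential moment of this variable is at most

$$1+(\mathrm e-1)p+\mathrm e\,\big(\mathbb E\exp(O_r/(2\mu D))-1\big),$$

which is at most $\exp(2p)$ for large $A$. The unfinished round adds $O_{r_*}$, which has Gaussian tails on the scale $L$. The rest of the proof is unchanged. ∎

## IV. Performance limits and examples

We now show that no controller improves the orders in Table I. Let $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. We use these standard facts [15]:

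- $H$ is a metric that bounds the total variation distance.
- $H$ does not increase when the same random map is applied to both laws.
- Gaussian laws with covariance $\sigma^2I$ and means $a,a'$ satisfy $H\le\|a-a'\|/(2\sigma)$.

Suppose also that each of $T$ successive observations has two conditional laws within distance $\Delta\le1$, for every history. Integrating from the last observation backward gives $\int\sqrt{dP\,dP'}\ge(1-\Delta^2/2)^T$. Hence the joint laws satisfy

$$H^2\le T\Delta^2.\tag{18}$$

Fix a nonnegative $C^1$ function $\varphi$ supported in the unit ball of $\mathbb R^N$, with $\int\varphi^2=1$. Let $\xi$ have density $\varphi^2$.

**Lemma 2.** *If $\Gamma$ is $C^1$ and $\|\Gamma\|,\|\partial\Gamma\|\le\Delta$ on the closed ball of radius 2, then the laws of $\xi$ and $\xi+\Gamma(\xi)$ satisfy $H\le C\Delta$.*

*Proof.* We may assume $\Delta\le1/2$. Then $U=\mathrm{id}+\Gamma$ is injective on that ball and has positive Jacobian determinant. By the contraction principle, its image contains the unit ball. A change of variables gives

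$$H^2=\int_{\|z\|\le2}\Big(\varphi(z)-\varphi(U(z))\sqrt{\det\partial U(z)}\Big)^2dz\le C\Delta^2.\qquad∎$$

**Theorem 3.** *Let $V\ge v$. There are $c,h_0>0$, depending only on the formation and on $v,V$, such that for all $h\le h_0$ and $\varepsilon,\sigma\ge0$,*

$$\mathcal E_{\rm det}\ge\mathcal E_{\rm ran}\ge c\min\{1,\Psi\}.\tag{19}$$

*If the formation is free, then also $\mathcal E_{\rm det}\ge c_0v/V$, where $c_0>0$ depends only on the formation.*

*Proof.* **Step 1: reduction to guessing a sign.** The opponent divides time into windows of $T$ steps and fixes a distance $\delta$. In a window starting at $k_0$, the target rests if $E(k_0)>\delta$.

Otherwise, place the origin at $s(k_0)$ and put $a_i=\zeta_i(k_0h)$. Throughout the window,

$$\|x_i(k)-a_i\|\le\delta+VhT.\tag{20}$$

The opponent picks a unit vector $b$, and draws a fair sign $\varsigma$ and independent copies $\xi(k)$ of $\xi$. It moves the target so that

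$$b^Ts(k)=\varsigma\tau_k,\qquad \tau_k=(k-k_0)\delta/T.$$

Condition on the past and on the controller's draws. Suppose that each observation has conditional laws under the two signs within Hellinger distance $\Delta$, where $T\Delta^2\le1/4$. By (18), the two laws of $x_1(k_0+T)$ are within total variation distance $1/2$.

With probability at least $1/4$, we then have $\varsigma b^T(x_1-\zeta_1)\le0$ at the end of the window. In that case $E(k_0+T)\ge\delta$. Thus every window satisfies

$$\mathbb E[E(k_0)]+\mathbb E[E(k_0+T)]\ge\delta/4,$$

and the steady error is at least $\delta/8$. It remains to construct such motions. Below, $c_1\le\min\{1,v\}$ is small, and $C$ does not depend on it.

**Step 2: spanning and dependent formations.** Let

$$\delta=c_1\min\big\{1,\ \max\{h,\ \varepsilon^{1/q},\ (\sigma^2h)^{1/(2q+1)}\}\big\},\qquad T=\lceil\delta/(vh)\rceil,$$

and take $s(k)=\varsigma\tau_kb$. If $q=2$, choose $b$ orthogonal to all $a_i$. If $q=1$, choose any unit $b$.

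If $T=1$, then $x_1(k_0+1)$ is independent of the sign, and the conclusion of Step 1 follows. Otherwise $h<\delta/v$ and $T\le2\delta/(vh)$. Since $c_1\le v$, one of the two noise terms attains the maximum. By (20), $|b^Tx_i|\le C\delta^{q-1}$. Also,

$$\|x_i-s\|^2=\|x_i\|^2+\tau^2-2\varsigma\tau\,b^Tx_i.$$

If the Gaussian term attains the maximum, take $w=0$. The two conditional means differ by at most $C\delta^q$. We may take $\Delta=C\delta^q/\sigma$, and then

$$T\Delta^2\le C\delta^{2q+1}/(\sigma^2h)\le Cc_1^3.$$

If the term $\varepsilon^{1/q}$ attains the maximum, take

$$w_i(k+1)=2\varsigma\tau_{k+1}b^Tx_i(k)+\tfrac12\varepsilon\xi_i(k+1).$$

This uses only past positions. It is admissible because $C\delta^q\le\varepsilon/2$ for small $c_1$. The sign now enters $y_i(k+1)$ only through the shift $-2\varsigma\tau_{k+1}b^Tu_i(k)$, of size at most $C\delta h$. Lemma 2 gives $\Delta=C\delta h/\varepsilon$, so

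$$T\Delta^2\le C\delta^3h/\varepsilon^2\le C\delta^4/\varepsilon^2\le C\delta^{2q}/\varepsilon^2\le Cc_1^2.$$

A small $c_1$ proves (19) for both classes.

**Step 3: hidden positions for free formations.** Choose $b$ orthogonal to the independent vectors $a_1,\dots,a_N$. Given $x=(x_1,\dots,x_N)$, $\tau\in\mathbb R$ and $z\in\mathbb R^N$, seek $S\in\tau b+\operatorname{span}\{a_i\}$ with

$$\|S\|^2-2x_i^TS=z_i,\qquad i=1,\dots,N.\tag{21}$$

At $(x,\tau,z)=(a,0,0)$, one solution is $S=0$. The derivative along the span is $S\mapsto(-2a_i^TS)_i$, which is invertible. The implicit function theorem gives a smooth solution $S(x,\tau,z)$ for $\max_i\|x_i-a_i\|,|\tau|,\|z\|\le r_0$.

By uniqueness, $S(x,0,0)=0$ for all such $x$. Bounds on the first two derivatives therefore give

$$\|\partial_\tau S\|,\ \|\partial_zS\|\le K_1,\qquad \|S\|,\ \|\partial_xS\|\le K_1(|\tau|+\|z\|).\tag{22}$$

Here $x$ is normed by $\max_i\|x_i\|$. The possible pairs $(a,b)$ form a compact set, so $r_0>0$ and $K_1\ge1$ depend only on the formation.

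**Step 4: deterministic controllers.** The opponent can compute the agents' next positions, so it can play $s(k)=S(x(k),\varsigma\tau_k,0)$ and $w=0$. Choose

$$\delta=\frac vV\min\Big\{\frac1{2K_1},\frac{r_0}{6K_1}\Big\},\qquad T=\Big\lceil\frac{2K_1\delta}{vh}\Big\rceil.$$

If $Vh\le r_0/2$, then (20) keeps the arguments in the domain of $S$. By (22), each target step is at most $K_1\delta Vh+K_1\delta/T\le vh$. By (21), the ranges under both signs are those of a target resting at the origin. Thus $\Delta=0$, which proves $\mathcal E_{\rm det}\ge c_0v/V$.

**Step 5: randomized controllers.** The opponent now uses the previous positions and hides the mismatch with random motion. Let

$$\delta=c_1\min\{1,\Psi\},\qquad T=\lceil4K_1\delta/(vh)\rceil,\qquad \alpha=v/(8K_1).$$

Since $\Psi\ge h^{1/3}$, for small $h$ we have $h\le\delta$ and $T\le C\delta/h$. Put

$$s(k+1)=S\big(x(k),\varsigma\tau_{k+1},\alpha h\,\xi(k+1)\big),\qquad w(k+1)=\varepsilon\xi(k+1).$$

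For small $c_1$ the arguments lie in the domain of $S$. By (22), each step, including the first, is at most

$$K_1(\delta+\alpha h)Vh+K_1\delta/T+2K_1\alpha h\le vh.$$

By (21), with $\xi=\xi(k+1)$,

$$y_i(k+1)-\|x_i(k+1)\|^2=(\alpha h+\varepsilon)\xi_i-2u_i(k)^TS\big(x(k),\varsigma\tau_{k+1},\alpha h\xi\big)+\sigma g_i(k+1).$$

Given the sign, the earlier observations and the controller's draws, only the fresh variables $\xi$ and $g(k+1)$ are random here. For $\|\xi\|\le2$, the middle term is at most $Ch\delta$. Its derivative in $\xi$ is at most $Ch^2\le Ch\delta$.

Lemma 2 bounds the distance between the two conditional laws by $Ch\delta/(h+\varepsilon)$. If $\sigma>0$, conditioning on $\xi$ and using the Gaussian bound also gives $Ch\delta/\sigma$. We may therefore take $\Delta=Ch\delta/(h+\varepsilon+\sigma)$, and

$$T\Delta^2\le\frac{C\delta^3h}{(h+\varepsilon+\sigma)^2}=\frac{C\delta^3}{\Psi^3}\le Cc_1^3.$$

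A small $c_1$ proves (19) for free formations. ∎

The upper and lower bounds combine to give the main result.

**Theorem 4.** *Consider any formation as in Definition 1.*

1. *Let $V>v+v_\zeta$. There are $c,C,\Psi_0>0$, depending only on the formation and on $v,V$, such that*
$$c\Psi\le\mathcal E_{\rm ran}\le C\Psi\qquad\text{whenever }\Psi\le\Psi_0.$$
*The same holds for $\mathcal E_{\rm det}$ if the formation is not free.*
2. *Let $\varepsilon=\sigma=0$. Then $\mathcal E_{\rm ran}\to0$ as $h\to0$ if and only if $V\ge v+v_\zeta$ and $V>v$. Moreover, $\mathcal E_{\rm det}\to0$ if and only if these two inequalities hold and the formation is not free.*

*Proof.* Without jumps, $Q(k)$ is eventually zero. Part 1 follows from Theorem 3 and from Theorem 2 with $\beta=(V-v-v_\zeta)/2$ and $\ell=1$. This also gives sufficiency in part 2 when $V>v+v_\zeta$.

If $V=v+v_\zeta$ and $v_\zeta>0$, the agents first move into the formation $(1-\alpha)\zeta_i$, with $0<\alpha<1$. This takes finite time. The smaller formation has the same class and satisfies the strict inequality. Holding it adds at most $\alpha\max_{i,t}\|\zeta_i(t)\|$ to the error. Let $h\to0$ and then $\alpha\to0$.

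For necessity, if $V\le v$, a distant target fleeing in a straight line remains distant. Suppose next that $v<V<v+v_\zeta$, and put $\alpha=(v+v_\zeta-V)/2$. There are an index $i$, a unit vector $b$ and an interval of length $t_1>0$ in every period on which $b^T\dot\zeta_i\ge v_\zeta-\alpha$.

Let the target move with constant velocity $vb$. On these intervals $b^T(s+\zeta_i-x_i)$ grows at rate at least $\alpha$. For $h\le t_1/4$, each interval therefore contains two samples with $E(k)+E(k')\ge\alpha t_1/2$, so the error cannot vanish. Finally, Theorem 3 excludes deterministic control of free formations. ∎

The following examples assume $V>v+v_\zeta$.

**Two agents in three dimensions:** With exact ranges, deterministic control has vanishing error exactly when the two assigned positions are collinear with the target. The error then has order $h$. This justifies the AS geometry of [1], although the Jacobian of its two ranges has rank one. A pair at right angles has rank two, yet cannot be held deterministically with vanishing error.

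**Two agents in the plane:** A pair at right angles is spanning, and the AS pair is dependent. With $\sigma=0$ and small $h,\varepsilon$, their errors have orders $h+\varepsilon$ and $h+\sqrt\varepsilon$. The square root is the cost of keeping the target between the agents.

**One agent:** With exact ranges, randomization reduces a non-vanishing error to order $h^{1/3}$. With $\varepsilon=0$ and fixed $\sigma>0$, (19) shows that the error stays bounded away from zero as $h\to0$, even with randomization. A second, antipodal agent with the same sensor reduces it to order $h^{1/5}$.

## V. Conclusions

For periodic formations of constant rank, this paper has determined the speed needed for range-only encirclement and the optimal order of the error when that error is small. With exact ranges, deterministic agents succeed when their offsets span the space or satisfy a linear relation, and anti-synchronization is the simplest such relation. The remaining formations require random probing.

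The constants have not been optimized and depend on the dimension and the speed margin. The lower bounds for randomized controllers use an opponent that reacts within one sample, so slower opponents may permit smaller errors. The controllers change direction on the time scale $\Psi$ and have not been tested on hardware. Acceleration limits and odometry errors remain to be studied.
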